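# Valid Confidence Intervals in Difference-in-Differences When the Choice of Control Cannot Be Replayed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective intervals for a control chosen by pre-treatment fit require a record of the rule that chose it. We construct intervals that do not. We assume that a candidate from a fixed pool is reported whenever it passes a stated screen and every rival's misfit exceeds $K$ times its own. In other samples the choice can be informal and can depend on the effect estimates. For normal outcome means with known nonsingular covariance, the intervals have at least nominal coverage conditional on every report, and they are also simultaneous. Without a screen, their lengths have finite moments of all orders. With independent regions, a bound on the number of rejected controls can replace their data. In a normal benchmark with $J$ candidates, perfect population fit, and a fixed number $m$ of pre-treatment contrasts, our length is of order $\sqrt{\log J}$, or $\log J$ with a screen. Neither order can be improved, even when the rule is known to be least squares. In the same benchmark, every interval with exact conditional coverage has typical length of order at least $J^{1/m}$ and infinite expected length. For independent regions with comparable sample sizes, the guarantee extends to nonnormal outcomes and estimated covariance, with an approximation error that does not depend on $J$.

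Journal of Economic Literature classification: C12, C21, C23.

## 1. Introduction

Which state should be compared with Washington after its minimum-wage increase? Hoshino and Nakano (2026) rank 39 jurisdictions by pre-treatment fit. Utah wins under one criterion and New York under another. For each criterion, they obtain a difference-in-differences (DiD) interval by rerunning the ranking at other values of the estimate. Now suppose a researcher looks at the 39 paths, tries several criteria, and publishes the comparison with Utah. No rule is available to rerun. Can any finite interval still cover the effect among the samples in which she reports Utah?

Some knowledge of her behavior is necessary, since she might report Utah only when the interval misses. We show that little is needed. Say that a candidate *wins clearly* if it passes a stated pre-trend screen and each rival's misfit is more than $K$ times its own. We assume that a clear winner is reported and leave all other choices unrestricted. The reported control need not have won clearly in the observed sample.

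For normal outcome means with known nonsingular covariance, Theorem 1 gives an explicit interval $C_s$ for the mean DiD contrast $\theta_s$ of candidate $s$ such that, at every mean vector,

$$
\Pr(\theta_s\notin C_s)\le\alpha\,\Pr(s\text{ wins clearly}).\tag{1}
$$

Dividing by the probability of the report gives conditional coverage, however rare that report is. Summing over candidates gives simultaneous coverage. When regions are independent, a reader can compute a valid interval from the treated region, the reported control, and a bound on the size of the pool.

Why does selection by fit permit this? Add the same disturbance to the pre-treatment paths of the treated region and candidate $s$. Their gap is unchanged, but a large enough disturbance carries both away from every rival. Candidate $s$ then wins clearly. The disturbances for which this fails form a set whose volume we can bound from the data. That volume gives a lower bound on the winning probability at all population means.

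What does it cost to give up the rule? Consider $J$ independent normal controls with a common covariance, perfect population fit, and a fixed number $m$ of pre-treatment contrasts (Section 3). Our half-length is of order $\sqrt{\log J}$ standard errors without a screen and $\log J$ with one. Theorem 4 shows that both orders are optimal, including among procedures designed for a known least-squares rule. By Theorem 5, any interval with exactly nominal conditional coverage needs order $J^{1/m}$ and has infinite expected length. This applies to the known-covariance interval of Hoshino and Nakano. In this benchmark, not knowing the rule costs a constant factor, while insisting on exact coverage costs a power of $J$.

Existing conditional methods work from a specified selection event (Fithian, Sun, and Taylor, 2014; Lee et al., 2016; Andrews, Kitagawa, and McCloskey, 2021, 2024). Benjamini and Yekutieli (2005) and Xu, Wang, and Ramdas (2022) explain why unrestricted selection rules out conditional coverage. Neufeld, Perry, and Witten (2026) identify unrecorded exploration as an obstacle to conditional inference after selection on the full sample. Sample splitting and randomization change the information used for the choice (Tian and Taylor, 2018; Bakshi et al., 2026). Simultaneous, hybrid, and adaptive intervals keep that information but guarantee coverage only on average over reports (Berk et al., 2013; Andrews, Kitagawa, and McCloskey, 2024; Zrnic and Fithian, 2024; Shi and Barber, 2026).

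The closest result on length is due to Ota (2027). For the Lasso, a known rule, he shows that exact coverage given the active set forces infinite expected length, while conservative coverage permits a finite expectation. Kivaranovic and Leeb (2021) establish infinite expected length for truncated-normal intervals. Our proof of Theorem 5 follows the completeness approach used by Hoff and Tokdar (2025) and combines it with the length identity of Pratt (1961). Our construction borrows weighted $p$-values (Genovese, Roeder, and Wasserman, 2006) and calibration given a nuisance statistic (Fithian and Lei, 2022). To our knowledge, inequality (1), the volume bound behind it, and the optimal orders in $J$ are new.

## 2. Why reporting clear winners is enough

### 2.1. The comparisons and what is known about the choice

Region 0 is treated, and the pool of candidates $1,\dots,J$ is fixed, with $J\ge2$. Let $D_j\in\mathbb R^m$ be the treated-minus-candidate pre-treatment gap, and let $D$ stack these vectors. With $p$ pre-treatment dates, centered fit uses $m=p-1$ orthonormal contrasts. Fit on levels and paths uses $m=p$. We call the Euclidean norm $\|D_j\|$ the misfit of candidate $j$.

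Let $T_s$ be the DiD estimate using candidate $s$, and put $\theta_s=\mathbb E T_s$. Under the usual DiD identification conditions for that candidate, including parallel trends, $\theta_s$ is the average treatment effect on the treated. Its rivals need not satisfy parallel trends.

Fix $K\ge1$ and a screening threshold $q\in(0,\infty]$, where $q=\infty$ means no screen. Candidate $s$ wins clearly on the event

$$
G_s=\{\|D_s\|\le q,\ \ \|D_j\|>K\|D_s\|\text{ for all }j\ne s\}.\tag{2}
$$

These events are disjoint. Let $S$ be the reported candidate, with $S=0$ when nothing is reported. It may depend on all outcomes and on outside randomness.

**Reporting condition (R).** For each candidate $s$, $S=s$ on $G_s$.

Least-squares ranking followed by the screen $\|D_s\|\le q$ satisfies (R) with $K=1$. Taking $K=\sqrt p$ also covers any search over squared-error, absolute-error, Huber, and worst-period losses applied to the same gaps. The researcher may choose the loss, and the Huber threshold, after seeing the estimates.

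To check this, let $\psi$ be even, convex, and zero only at zero, with $u\mapsto\psi(\sqrt u)$ concave. Subadditivity, Jensen's inequality, and convexity give, for $d\in\mathbb R^p$,

$$
\psi(\|d\|)\le\sum_t\psi(d_t)\le p\,\psi(\|d\|/\sqrt p)\le\psi(\sqrt p\,\|d\|).
$$

Also $\|d\|/\sqrt p\le\max_t|d_t|\le\|d\|$. A clear winner with $K=\sqrt p$ therefore wins under each of these losses.

### 2.2. From the winning probability to a confidence interval

Fix $s$, and let $D_{-s}$ stack its rivals' gaps.

**Assumption 1 (Normal reference model).** The vector $(T_s,D)$ is normal with an unknown mean and a known, possibly singular, covariance. The variance $\sigma^2=\operatorname{Var}(T_s)$ is positive. For a known positive definite $m\times m$ matrix $\Omega$,

$$
\operatorname{Var}(D_{-s}\mid D_s)\succeq\mathbf 1\mathbf 1'\otimes\Omega .\tag{3}
$$

Condition (3) allows the rivals' gaps to move together while $D_s$ stays fixed. It holds whenever $\operatorname{Var}(D)$ is nonsingular, including with dependent regions or overlapping pools. In that case we can take

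$$
\Omega^{-1}=(\mathbf 1\otimes I_m)'\operatorname{Var}(D_{-s}\mid D_s)^{-1}(\mathbf 1\otimes I_m).
$$

Put $\omega=(\det\Omega)^{1/(2m)}$ and $b_j=\operatorname{Cov}(D_j,T_s)/\sigma$. The interval uses the summaries

$$
r=\|D_s\|,\qquad \tilde r=\min_{j\ne s}\|D_j\|,\qquad \beta=\|b_s\|,\qquad \tilde\beta=\max_{j\ne s}\|b_j\|.
$$

It also uses a partition of the rivals into $N$ groups, which may depend on the data. Let $\delta$ be the smallest radius such that each group's gaps $D_j$ lie in a ball of that radius. Define $\gamma$ in the same way for the loadings $b_j$. One natural choice is a single group. Another is one group per rival, which gives $N=J-1$ and $\delta=\gamma=0$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $\bar\Phi=1-\Phi$ and $\Psi_m(y)=\Pr(\chi^2_m>y^2)$. Fix $0<\alpha<1$ and a weight $0<\eta\le1$. For $h>0$, put $r_h=r+h\beta$ and

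$$
w(h)=\mathbf 1\{r_h\le q\}\left[(1-\eta)\mathbf 1\{\tilde r-h\tilde\beta>Kr_h\}+\eta\,\Psi_m\!\left(\frac{N^{1/m}(\delta+h\gamma+Kr_h)}{\omega}\right)\right].\tag{4}
$$

The first term is positive only if $s$ wins clearly with $h$ standard errors to spare. The second comes from the common disturbance described in the introduction, and it can be positive even when $s$ has lost. Define

$$
c_s=\inf\Big\{x\ge0:\ 2\bar\Phi(x)<\alpha\,w(h)\{\Phi(x+h)-\Phi(x-h)\}\text{ for some }h>0\Big\},\tag{5}
$$

with $\inf\emptyset=\infty$. The interval is $C_s=[T_s-\sigma c_s,\ T_s+\sigma c_s]$.

**Theorem 1 (Conditional coverage without the rule).** Under Assumption 1, the following statements hold for every mean vector.

(a) $\Pr(\theta_s\notin C_s)\le\alpha\Pr(G_s)$. Consequently, for every rule satisfying (R) with $\Pr(S=s)>0$,

$$
\Pr(\theta_s\in C_s\mid S=s)\ge1-\alpha .
$$

If Assumption 1 holds for all candidates, then $\Pr(\theta_s\in C_s\text{ for all }s)\ge1-\alpha$.

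(b) Set

$$
a=\frac{N^{1/m}(\delta+Kr)}{\omega}+\mathbf 1\{m=1\},\qquad
\kappa=\frac{N^{1/m}(\gamma+K\beta)}{\omega},\qquad
L=\log\Big(1+\frac2{\alpha\eta}\Big).
$$

For every $h>0$ with $r_h\le q$,

$$
c_s\le\frac{h^2+(a+\kappa h)^2+2L}{2h}.\tag{6}
$$

In particular, $C_s$ is finite whenever $r<q$. If $q=\infty$, then

$$
c_s\le a\kappa+\sqrt{(1+\kappa^2)(a^2+2L)},\tag{7}
$$

and the length has finite moments of all orders, both unconditionally and given any report of positive probability.

(c) If $r_h\le q$ and $\tilde r-h\tilde\beta>Kr_h$, then $c_s\le\Phi^{-1}\{1-\alpha(1-\eta)/2\}+o(1)$ as $h\to\infty$, uniformly in the other inputs.

Part (c) says that a winner with a wide margin needs little adjustment. At $\alpha=.05$ and $\eta=.1$, the limiting bound is about 2.0.

Part (a) also describes failures of (R). If a clear winner is reported only half the time, the conditional error is at most $2\alpha$. If (R) fails altogether, simultaneous coverage remains.

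Now write $D_j=X_0-X_j$ and $T_j=H_0-H_j$. Here $X_j$ is the pre-treatment vector of region $j$, and $H_j$ is its post-treatment mean minus its pre-treatment mean.

**Corollary 2 (Unrecorded rivals).** Suppose $(X_0,H_0)$ and $(X_s,H_s)$ are independent normal vectors with known nonsingular covariances. Suppose the rivals' paths are jointly independent of these two vectors, with an otherwise arbitrary distribution. Use

$$
\Omega^{-1}=\operatorname{Var}(X_0)^{-1}+\operatorname{Var}(X_s)^{-1},\qquad
\tilde\beta=\|\operatorname{Cov}(X_0,H_0)\|/\sigma,\qquad\gamma=0 .
$$

Then $\Pr(\theta_s\notin C_s)\le\alpha\Pr(G_s)$. This remains true with $\eta=1$, $\delta=0$, and any $N\ge J-1$, in which case $C_s$ uses no data from the rivals.

### 2.3. What an interval for an unknown rule must satisfy

The next result concerns any procedure whose only information about a report is an event on which it is certain to occur.

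**Proposition 3 (Necessary conditions).** Let $Y\sim N(\mu,\Sigma)$ with known $\Sigma\succ0$ and unrestricted $\mu$. Put $\theta=c'\mu$ and $\sigma^2=c'\Sigma c>0$. Let $G$ be an event with probability in $(0,1)$, and let $\alpha\le1/2$. Suppose an interval $\mathcal C(Y)$ has coverage at least $1-\alpha$ at every $\mu$, conditional on every event containing $G$.

(a) $\Pr_\mu(\theta\notin\mathcal C)\le\frac{\alpha}{1-\alpha}\Pr_\mu(G)$.

(b) With probability at least .95, the half-length of $\mathcal C$ is at least $(z/2-1)\sigma$, where $z=\Phi^{-1}\{1-\Pr_\mu(G)\}$.

(c) If $G\subseteq\{v'Y\ge t_0\}$ and $c'\Sigma v\ne0$, then $\mathcal C$ is almost surely unbounded on $\{v'Y<t_0\}$.

By part (a), inequality (1) is necessary for such procedures up to a factor $1-\alpha$. Part (b) explains why misfit enters (7). If $K>1$ and two controls have the same large population misfit, neither is likely to win clearly, and the interval must be long.

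Part (c) separates ranking by fit from ranking by effect size. Suppose we knew only that the largest estimate is reported when it leads by a stated margin. That event lies in a half-space. With independent estimates, any smaller lead would force an unbounded interval.

## 3. How interval length grows with the candidate pool

### 3.1. A benchmark with independent regions

Let $(X_j,H_j)$, $j=0,\dots,J$, be independent normal vectors with unrestricted means and

$$
\operatorname{Var}(X_j)=I_m,\qquad\operatorname{Var}(H_j)=1,\qquad\operatorname{Cov}(X_j,H_j)=\rho v,\tag{8}
$$

where $\|v\|=1$ and $0<\rho<1$. Then $\sigma=\sqrt2$, $\omega=1/\sqrt2$, $\beta=\sqrt2\rho$, and $\gamma=0$. We hold $m,\rho,K,q,\alpha,\eta$ fixed, with $\alpha<1/2$, and let $J\to\infty$.

Coverage is required at all means. We evaluate length under the law $P_0$ in which all means are zero, so that every candidate has perfect population fit. Let $Q_J$ be $P_0$ conditional on candidate 1 having the smallest sample misfit. The *least-squares rule* reports the best-fitting candidate if its misfit is at most $q$. Define

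$$
\Lambda_J=\begin{cases}4K\rho\sqrt{\log J},&q=\infty,\\[2pt] \sqrt2\,\rho\,q^{-1}\log J,&q<\infty.\end{cases}
$$

**Theorem 4 (Optimal order of length).** In model (8):

(a) With one group of rivals, under $Q_J$,

$$
\frac{c_1}{\Lambda_J}\le2+\frac{\mathbf 1\{q=\infty\}}{2K\rho}+o_p(1).
$$

If $q=\infty$, the expectation of $c_1$ is $O(\sqrt{\log J})$. For either kind of $q$, the version in Corollary 2 that uses no rival data, with $N=J-1$, has $c_1=O_p(J^{1/m})$.

(b) Let $\mathcal C_J$ be any interval with coverage at least $1-\alpha$ for $\theta_1$ conditional on $S=1$, at every mean and for every rule satisfying (R). For each $0<\xi<1$,

$$
\liminf_{J\to\infty}Q_J\big\{\mathcal C_J\supseteq[-\xi\sigma\Lambda_J,\ \xi\sigma\Lambda_J]\big\}\ge1-2\alpha .
$$

When $K=1$, it suffices that $\mathcal C_J$ has this coverage for the least-squares rule alone.

Without a screen, conditional coverage has the same order of length as a Bonferroni interval. A screen raises the optimal order to $\log J$, although the winner passes it with probability tending to one. The screen discards samples in which a poorly fitting control wins because the treated path is far from all rivals. Under a distant null value those samples would dominate the reports, so their absence is what lets the data reject that value.

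### 3.2. The cost of exact coverage

**Theorem 5 (Exact intervals).** In model (8), use the least-squares rule with any $q\in(0,\infty]$. Let $\mathcal C_J$ be an interval whose coverage for $\theta_1$ conditional on $S=1$ equals $1-\alpha$ at every mean.

(a) Its expected length given $S=1$ is infinite, for every $J\ge2$ and every mean.

(b) For every positive sequence $u_J=o(J^{1/m})$,

$$
\liminf_{J\to\infty}Q_J\big\{\mathcal C_J\supseteq[-\sigma u_J,\ \sigma u_J]\big\}\ge1-2\alpha .
$$

Exactness forces nominal coverage on each line obtained by varying the estimate and holding its residual fixed. With many candidates, the report survives on only a short segment of that line. Our interval also uses the samples off the line in which the same control wins.

**Table 1.** Orders of half-length in standard errors in model (8), under $Q_J$

| Procedure | No screen | Screen |
|---|---|---|
| Any exact interval, least-squares rule known | at least $J^{1/m}$ | at least $J^{1/m}$ |
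| Any valid interval, least-squares rule known | at least $\sqrt{\log J}$ | at least $\log J$ |
| $C_1$, rule unknown | $\sqrt{\log J}$ | $\log J$ |
| $C_1$, rule and rival data unknown | at most $J^{1/m}$ | at most $J^{1/m}$ |

Note: Lower bounds hold with limiting probability at least $1-2\alpha$.

These orders do not imply shorter intervals for small pools. With $m=2$, $\rho=.5$, $K=\eta=N=1$, $\delta=3$, $r=.3$, and $\alpha=.05$, the right side of (7) is 12.3.

A researcher with a recorded rule satisfying (R) can use both methods. She can intersect the replay interval at error level $\alpha-\alpha'$ with $C_s$ at a small level $\alpha'$. The intersection has conditional coverage at least $1-\alpha$ and, without a screen, finite moments of length.

## 4. Feasible inference with estimated covariance

We now let $(X_j,H_j)$ be sample means and drop normality. Only the treated region and the reported control need regularity conditions.

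**Assumption 2 (Regional sampling).** For $j\in\{0,s\}$, $(X_j,H_j)$ is the mean of $n_j$ independent and identically distributed vectors, with $n\le n_j\le An$. Their covariance has eigenvalues in $[\underline v,\overline v]\subset(0,\infty)$. The norms of the centered vectors have a moment of some order $k>2$ bounded by $M$. The two samples and the collection of rival paths are mutually independent. The constants $m,A,\underline v,\overline v,k,M$ are fixed.

Estimate $\sigma,\beta,\tilde\beta,\omega$ from the two sample covariances, using the formulas in Corollary 2. Fix a tolerance $0<\varepsilon<1$ and evaluate (4) with $\gamma=0$ after three changes:

1. Add $\varepsilon\widehat\sigma$ to $r$ and to the estimates of $\beta$ and $\tilde\beta$.
2. Subtract $\varepsilon\widehat\sigma$ from $\tilde r$.
3. Divide the estimate of $\omega$ by $1+\varepsilon$.

Let $\widehat c_s$ be the resulting value of (5), and report

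$$
\widehat C_s=T_s\pm\widehat\sigma\{(1+\varepsilon)\widehat c_s+\varepsilon\}.
$$

If either sample covariance is singular, report $\mathbb R$.

**Theorem 6 (Feasible inference for an unknown rule).** Under Assumption 2,

$$
\Pr(\theta_s\notin\widehat C_s)\le\alpha\Pr(G_s)+\Delta_n,
$$

where $\Delta_n\to0$ depends only on $n$, $\varepsilon$, and the constants in Assumption 2. Under (R), whenever $\Pr(S=s)>0$,

$$
\Pr(\theta_s\in\widehat C_s\mid S=s)\ge1-\alpha-\frac{\Delta_n}{\Pr(S=s)} .
$$

If the centered observations in regions 0 and $s$ have norm at most a fixed $B$, we can take $\Delta_n=C\exp(-\sqrt n/C)$, where $C$ depends only on $B$, $\varepsilon$, and those constants.

The error $\Delta_n$ is the same for all $J$, $K$, $q$, population means, and rival distributions. For bounded outcomes, the theorem gives asymptotic coverage for every report with $\log\{1/\Pr(S=s)\}=o(\sqrt n)$. If every candidate meets the conditions for bounded outcomes, simultaneous coverage holds asymptotically when $\log J=o(\sqrt n)$.

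Hoshino and Nakano's feasible theorem fixes the menu and bounds the complexity of the rule. It does allow dependent regions and sample sizes of different orders, which Theorem 6 does not.

## 5. Discussion

Conditional inference on a chosen control can rest on a statement about easy cases: how good a fit would have settled the choice? To apply the method, a researcher supplies three items.

**Pool.** Give the candidates' paths and covariances. With independent regions, a bound on their number is enough, at some cost in length.

**Clear wins.** State a ratio $K$ and a threshold $q$ at which a control would certainly have been reported.

**Interval.** Report $C_s$ around the original DiD estimate. Readers who doubt the stated $K$ or $q$ can recompute it.

The pool must be fixed in advance, and a search that stops before examining a clear winner can violate (R). Our optimality results concern orders of length in model (8) at perfect population fit. The best constants, and the best length at other means, remain open.

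## Appendix A. Proofs

### A.1. Coverage and length

*Proof of Theorem 1.* For later use, we fix a constant $\zeta_0\ge0$ and prove the theorem with $\|D_s\|$ replaced by $f(D)=\|D_s\|+\zeta_0$, both in (2) and in the definition of $r$. The stated result is the case $\zeta_0=0$.

*Step 1: a statistic whose mean is at most the winning probability.* For $d=(d_1,\dots,d_J)$, define

$$
F(d)=\bigcup_{j\ne s}\{z\in\mathbb R^m:\|d_j+z\|\le Kf(d)\}.
$$

Let $\ell(d)$ be the radius of a ball with the same volume as $F(d)$. Put

$$
g(d)=\mathbf 1\{f(d)\le q\}\Big[(1-\eta)\mathbf 1\{0\notin F(d)\}+\eta\,\Psi_m\{\ell(d)/\omega\}\Big].
$$

We claim that

$$
\mathbb E\,g(D)\le\Pr(G_s).\tag{A1}
$$

The first term has expectation $(1-\eta)\Pr(G_s)$. For the second, (3) lets us represent the law of $D$ as $D_s=D_s^0$ and $D_j=D_j^0+Z$ for $j\ne s$, where $Z\sim N(0,\Omega)$ is independent of $D^0$. Then

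$$
G_s=\{f(D^0)\le q,\ Z\notin F(D^0)\}.
$$

The set $\Omega^{-1/2}F(D^0)$ has the volume of a ball of radius $\ell(D^0)/\omega$. Among sets of a given volume, the centered ball has the largest standard normal probability, because the density decreases with the norm. Hence

$$
\Pr(G_s\mid D^0)\ge\mathbf 1\{f(D^0)\le q\}\,\Psi_m\{\ell(D^0)/\omega\}.
$$

We have $f(D)=f(D^0)$. Also $F(D)$ is a translate of $F(D^0)$, so $\ell(D)=\ell(D^0)$. Taking expectations proves (A1).

*Step 2: a weight independent of the estimation error.* Let $U=(T_s-\theta_s)/\sigma$, let $b$ stack the $b_j$, and put $R=D-bU$. The standard normal variable $U$ is independent of $R$. Define

$$
\pi=\int g(R+bu)\phi(u)\,du=\int g(D+tb)\phi(U+t)\,dt .
$$

The first expression shows that $\pi$ is a function of $R$ and that $\mathbb E\pi=\mathbb E g(D)$. Since $2\bar\Phi(|U|)$ is uniform and independent of $R$,

$$
\Pr\{2\bar\Phi(|U|)<\alpha\pi\}=\alpha\,\mathbb E\pi\le\alpha\Pr(G_s).\tag{A2}
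$$

*Step 3: comparison with the critical value.* Let $|t|\le h$. Then $f(D+tb)\le r_h$, and $\|D_j+tb_j\|\ge\tilde r-h\tilde\beta$ for every rival. Within each group, the points $D_j+tb_j$ lie in a ball of radius $\delta+h\gamma$. Thus $F(D+tb)$ is covered by $N$ balls of radius $\delta+h\gamma+Kr_h$, and

$$
\ell(D+tb)\le N^{1/m}(\delta+h\gamma+Kr_h).
$$

It follows that $g(D+tb)\ge w(h)$. In every sample and for every grouping,

$$
\pi\ge w(h)\{\Phi(|U|+h)-\Phi(|U|-h)\}\quad\text{for all }h>0.\tag{A3}
$$

For $x\ge0$, set

$$
\Gamma_h(x)=\frac{\Phi(x+h)-\Phi(x-h)}{\bar\Phi(x)}
=e^{-h^2/2}\,\frac{\int_x^\infty2\sinh(hu)\phi(u)\,du}{\int_x^\infty\phi(u)\,du}.
$$

This function increases in $x$, because $\sinh$ is increasing. The inequality in (5) is $\alpha w(h)\Gamma_h(x)>2$. If $|U|>c_s$, it therefore holds at $x=|U|$ for some $h$. By (A3), $2\bar\Phi(|U|)<\alpha\pi$.

Inequality (A2) now gives the first claim in (a). Under (R), $\Pr(G_s)\le\Pr(S=s)$, which gives the second. Summing over the disjoint events $G_s$ gives the third.

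*Step 4: bounds on the critical value.* For $m\ge2$ and $y\ge0$, $\Psi_m(y)\ge\Psi_2(y)=e^{-y^2/2}$. For $m=1$, Jensen's inequality gives

$$
\Psi_1(y)=e^{-y^2/2}\,\mathbb E e^{-y|U|}\ge e^{-(y+1)^2/2}.
$$

Hence $w(h)\ge\eta e^{-(a+\kappa h)^2/2}$ whenever $r_h\le q$. Moreover,

$$
\Gamma_h(x)\ge\frac{\bar\Phi(x-h)}{\bar\Phi(x)}-1\ge e^{xh-h^2/2}-1 .
$$

If $x$ exceeds the right side of (6), then

$$
e^{xh-h^2/2}>e^{L}e^{(a+\kappa h)^2/2}\ge1+\frac{2}{\alpha\eta}e^{(a+\kappa h)^2/2}.
$$

Thus $\alpha w(h)\Gamma_h(x)>2$, which proves (6). Choosing $h^2=(a^2+2L)/(1+\kappa^2)$ gives (7).

Every grouping has $N\le J-1$, $\gamma\le\tilde\beta$, and $\delta\le\max_j\|D_j\|$. When $q=\infty$, (7) therefore bounds $c_s$ by a constant times $1+\max_j\|D_j\|$. This variable has all moments, and conditioning on an event of positive probability keeps them finite.

Finally, the conditions in (c) give $w(h)\ge1-\eta$. Any fixed $x$ with $2\bar\Phi(x)<\alpha(1-\eta)$ then satisfies the inequality in (5) for all large $h$. ∎

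*Proof of Corollary 2.* Condition on the rivals' paths. The vector $(T_s,D)$ is then normal, $T_s$ still has mean $\theta_s$, and every rival has $b_j=\operatorname{Cov}(X_0,H_0)/\sigma$. Also

$$
\operatorname{Var}(D_{-s}\mid D_s)=\mathbf 1\mathbf 1'\otimes\operatorname{Var}(X_0\mid X_0-X_s)=\mathbf 1\mathbf 1'\otimes\Omega .
$$

Apply Theorem 1(a) and average over the paths. For the last claim, use one group per rival. Increasing $N$ beyond $J-1$ lowers $w$ and can only lengthen the interval. ∎

### A.2. Necessary conditions

*Proof of Proposition 3.* Fix $\mu$, and let $\mathcal M=\{c'\mu\notin\mathcal C\}$. Coverage conditional on $G\cup\mathcal M$ gives

$$
\Pr\nolimits_\mu(\mathcal M)\le\alpha\{\Pr\nolimits_\mu(G)+\Pr\nolimits_\mu(\mathcal M)\},
$$

which is (a).

For (b), assume $z>2$, since otherwise there is nothing to prove. Put $\mu_u=\mu+u\Sigma c/\sigma$, whose target is $\theta+u\sigma$. By the Neyman–Pearson lemma, moving between $\mu$ and $\mu_u$ changes $\Phi^{-1}$ of any probability by at most $|u|$. With (a) and $\alpha\le1/2$, this gives

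$$
\Pr\nolimits_{\mu_u}(\theta+u\sigma\notin\mathcal C)\le\Pr\nolimits_{\mu_u}(G)\le\Phi(-z+|u|).
$$

Moving back, $\Pr_\mu(\theta+u\sigma\notin\mathcal C)\le\Phi(-z+2|u|)$. Take $u=\pm(z/2-1)$ and use $2\Phi(-2)<.05$.

For (c), put $\mu_i=\mu-i\Sigma v$ for $i=1,2,\dots$. The likelihood ratio of $\mu_i$ to $\mu$ is proportional to $e^{-iv'Y}$. This function is at most $e^{-it_0}$ on $G$ and at least $e^{-i(t_0-t)}$ on $\{v'Y\le t_0-t\}$. Part (a) at $\mu_i$ therefore gives, for $t>0$,

$$
\Pr\nolimits_\mu(c'\mu_i\notin\mathcal C,\ v'Y\le t_0-t)\le e^{-it}.
$$

By the Borel–Cantelli lemma, almost surely on $\{v'Y\le t_0-t\}$, the interval contains $c'\mu_i$ for all large $i$. These values diverge because $c'\Sigma v\ne0$. Let $t$ decrease to zero along a sequence. ∎

### A.3. Length in large pools

Let $d_{(1)}\le d_{(2)}$ be the two smallest misfits. By exchangeability, $(d_{(1)},d_{(2)},\max_{j\ge1}\|X_j\|)$ has the same law under $Q_J$ as under $P_0$.

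Given $X_0$, the ball of radius $tJ^{-1/m}$ around $X_0$ has normal probability asymptotic to a positive multiple of $t^m/J$. The number of candidates in it is therefore asymptotically Poisson, with mean proportional to $t^m$. Letting $t$ grow shows that

$$
d_{(2)}=O_p(J^{-1/m}).\tag{A4}
$$

The lower bound also needs an exponential moment.

**Lemma A1 (Tail of the runner-up's misfit).** Fix $0<\xi<1$. Put $t_J=(\log J)^{-2}$ and $\lambda_J=\xi\Lambda_J/(\sqrt2\rho)$. Under $P_0$,

$$
\mathbb E\Big[\exp\{\lambda_J\min(q,d_{(2)}/K)\}\,\mathbf 1\{d_{(2)}>t_J\}\Big]\to0 .
$$

*Proof.* In both cases $\lambda_J=O(\log J)$, so $\lambda_Jt_J\to0$. Choose $\xi'\in(\xi,1)$ and set $R_J=\sqrt{2\xi'\log J}$. Let $X_0^\circ$ be the projection of $X_0$ onto the centered ball of radius $R_J$.

Uniformly in $X_0$, the ball of radius $t_J$ around $X_0^\circ$ has standard normal probability at least

$$
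p_J=C_m^{-1}t_J^me^{-(R_J+t_J)^2/2}=J^{-\xi'-o(1)},
$$

for a constant $C_m$. Let $\mathcal B$ be the event that this ball contains fewer than two of $X_1,\dots,X_J$. Then

$$
P_0(\mathcal B)\le J(1-p_J)^{J-1}\le\exp(-J^{1-\xi'-o(1)}).
$$

The integrand is at most $\exp\{\lambda_J(\|D_1\|+\|D_2\|)\}$, whose second moment is $\exp\{O(\log^2J)\}$. By Cauchy–Schwarz, the contribution of $\mathcal B$ vanishes.

Outside $\mathcal B$, we have $d_{(2)}\le(\|X_0\|-R_J)_++t_J$. In particular, $d_{(2)}>t_J$ requires $\|X_0\|>R_J$. The remaining contribution is at most

$$
e^{\lambda_Jt_J}\,\mathbb E\Big[\exp\big\{\lambda_J\min\big(q,(\|X_0\|-R_J)/K\big)\big\}\mathbf 1\{\|X_0\|>R_J\}\Big].\tag{A5}
$$

If $q<\infty$, then $\lambda_Jq=\xi\log J$. The expectation in (A5) is at most $J^\xi\Psi_m(R_J)=J^{\xi-\xi'+o(1)}$, which tends to zero.

If $q=\infty$, put $\nu=\lambda_J/K=2\xi\sqrt{2\log J}$. Completing the square in the chi density gives $\mathbb E e^{\nu\|X_0\|}\le C_m'(1+\nu)^{m-1}e^{\nu^2/2}$. The expectation in (A5) is thus at most

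$$
C_m'(1+\nu)^{m-1}e^{\nu^2/2-\nu R_J}=C_m'(1+\nu)^{m-1}J^{-4\xi(\sqrt{\xi'}-\xi)}.
$$

This also tends to zero, because $\sqrt{\xi'}>\xi$. ∎

*Proof of Theorem 4.* (a) With one group, $\delta\le\max_{j\ge1}\|X_j\|$. A union bound on chi-square tails shows that this maximum is at most $\{1+o_p(1)\}\sqrt{2\log J}$ and has expectation $O(\sqrt{\log J})$. Under $Q_J$, $r=d_{(1)}$ tends to zero in probability and has bounded expectation. Therefore

$$
a\le\{2+o_p(1)\}\sqrt{\log J},\qquad\kappa=2K\rho .
$$

If $q=\infty$, use $\sqrt{1+\kappa^2}\le1+\kappa$ in (7) to obtain $c_1\le\{8K\rho+2+o_p(1)\}\sqrt{\log J}$. The expectation bound follows because (7) is at most a constant times $1+a$.

If $q<\infty$, take $h=(q-r)/(\sqrt2\rho)$ in (6), on the event $r<q$. This gives $c_1\le\{2\sqrt2\rho/q+o_p(1)\}\log J$.

With $N=J-1$ and $\delta=0$, (A4) gives $a=O_p(1)$, while $\kappa=O(J^{1/m})$. Taking $h=J^{-1/m}$ in (6) gives $c_1=O_p(J^{1/m})$.

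(b) Take $J$ large enough that $t_J\le q$. Consider the rule that reports the best-fitting candidate if it wins clearly or has misfit at most $t_J$, and otherwise reports nothing. This rule satisfies (R). When $K=1$, it is the least-squares rule apart from ties. Let $E$ be the event that it reports candidate 1.

For $\lambda=\pm\lambda_J$, let $P_\lambda$ have density proportional to $e^{\lambda v'D_1}$ with respect to $P_0$. This tilt changes only the means, so $P_\lambda$ belongs to model (8). Its target is

$$
\theta_1=\lambda\operatorname{Cov}(T_1,v'D_1)=2\rho\lambda=\pm\xi\sigma\Lambda_J .
$$

Candidate 1 has the best fit on $E$. Hence $P_\lambda(\cdot\mid E)$ has density $W/\mathbb E_{Q_J}W$ with respect to $Q_J$, where $W=\mathbf 1_Ee^{\lambda v'D_1}$.

Under $Q_J$, there are two cases. If $d_{(1)}\le t_J$, then $E$ occurs and $|W-1|\le e^{\lambda_Jt_J}-1$. If $d_{(1)}>t_J$, then $d_{(2)}>t_J$, and $E$ can occur only through a clear win. A clear win requires $\|D_1\|\le\min(q,d_{(2)}/K)$, so in this case

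$$
|W-1|\le\exp\{\lambda_J\min(q,d_{(2)}/K)\}.
$$

Lemma A1 now gives $\mathbb E_{Q_J}|W-1|\to0$. The total variation distance between $P_\lambda(\cdot\mid E)$ and $Q_J$ therefore vanishes.

Conditional coverage under $P_\lambda$ implies that $\mathcal C_J$ contains each of the two points $\pm\xi\sigma\Lambda_J$ with $Q_J$-probability at least $1-\alpha-o(1)$. A union bound and the fact that $\mathcal C_J$ is an interval complete the proof. ∎

*Proof of Theorem 5.* Let $Y$ stack all regional vectors, and let $E=\{S=1\}$. Put $x=T_1/\sigma$ and $R=Y-\operatorname{Cov}(Y,x)x$. The residual $R$ is independent of $x$ and is nondegenerate normal on a fixed hyperplane. Given $R$, let $\mathcal T(R)$ be the set of values of $x$ producing $E$. It is defined by finitely many quadratic inequalities, so it is a finite union of intervals and points.

Changing $x$ by $t$ adds $\sqrt2\rho tv$ to $D_1$ and $\rho tv/\sqrt2$ to each rival gap. Starting from a sample in $E$, candidate 1 can still beat the runner-up only if

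$$
\sqrt2\rho|t|-d_{(1)}\le d_{(2)}+\rho|t|/\sqrt2 .
$$

Thus $\mathcal T(R)$ is bounded. Its essential supremum $\bar x$ satisfies, almost surely on $E$,

$$
0\le\bar x-x\le2\sqrt2\,d_{(2)}/\rho .\tag{A6}
$$

Fix a real number $u$. As the mean of $Y$ ranges over $\{\theta_1=\sigma u\}$, the mean of $R$ ranges over its whole hyperplane. Exact coverage and completeness of the normal location family imply that, for almost every $R$,

$$
\int_{\mathcal T(R)}\mathbf 1\{\sigma u\in\mathcal C_J\}\,\phi(x-u)\,dx=(1-\alpha)\int_{\mathcal T(R)}\phi(x-u)\,dx .
$$

Now fix any true mean, with $\theta_1=\sigma u_0$, and take $u=u_0+t$ with $t>0$. As a function of $x$, $\phi(x-u)$ is proportional to $\phi(x-u_0)e^{-t(\bar x-x)}$. The last factor is at most one almost everywhere on $\mathcal T(R)$. Dropping it from the left side and averaging over $R$ gives

$$
\Pr(\theta_1+\sigma t\in\mathcal C_J\mid E)\ge(1-\alpha)\,\mathbb E\big[e^{-t(\bar x-x)}\mid E\big].\tag{A7}
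$$

Integrate (A7) over $t>0$. By Tonelli's theorem, the conditional expected length is at least

$$
\sigma(1-\alpha)\,\mathbb E[(\bar x-x)^{-1}\mid E].
$$

This is infinite, because the density of $x$ given $R$ and $E$ is bounded away from zero immediately below $\bar x$. That proves (a).

For (b), apply (A7) under $P_0$ with $t=u_J$. We have $P_0(\cdot\mid E)=Q_J(\cdot\mid E)$ and $Q_J(E)\to1$. By (A4) and (A6), the right side of (A7) tends to $1-\alpha$. The same argument with the essential infimum applies to $-\sigma u_J$, and a union bound finishes the proof. ∎

### A.4. Estimated covariance and nonnormal outcomes

We use two coupling results.

- By Strassen (1965), two laws at Prokhorov distance less than $t$ admit a coupling whose components differ by more than $t$ with probability at most $t$.
- Consider a sum of independent centered vectors, each of norm at most $\tau$. By Zaitsev (1987, Theorem 1.1) and Strassen's theorem, for each $t>0$ the sum can be coupled with a centered normal vector of the same covariance so that they differ by more than $t$ with probability at most $C\exp\{-t/(C\tau)\}$. The constant $C$ depends only on the dimension.

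*Proof of Theorem 6.* Put $\zeta=\varepsilon\sigma/10$. Under Assumption 2, $\sqrt n\sigma$ and $\sqrt n\omega$ are bounded above and away from zero.

Consider the centered means of regions 0 and $s$, scaled by $\sqrt n$. Their Prokhorov distance from the normal law with the same covariance vanishes uniformly. To see this, take any sequence of admissible laws, pass to a subsequence along which the covariances and sample-size ratios converge, and apply Lyapunov's theorem.

We can therefore construct a normal vector $(X_0^*,H_0^*,X_s^*,H_s^*)$, with the same mean and covariance as the sample means, such that

$$
\|X_0-X_0^*\|\le\zeta,\qquad\|X_s-X_s^*\|\le\zeta,\qquad|T_s-T_s^*|\le\zeta\tag{A8}
$$

with probability tending to one uniformly. Here $T_s^*=H_0^*-H_s^*$. We construct this vector from the two samples and an independent uniform variable, so it is independent of the rivals' paths.

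The sample covariances are uniformly consistent. This follows from the inequality of von Bahr and Esseen (1965), $\mathbb E|\sum_i V_i|^{k'}\le2\sum_i\mathbb E|V_i|^{k'}$ for independent centered $V_i$ and $1\le k'\le2$, applied to the centered products with $k'=\min(k/2,2)$. After scaling by $\sqrt n$, the quantities $\sigma,\beta,\tilde\beta,\omega$ are uniformly continuous in the two covariances near the admissible class. Hence, with probability tending to one uniformly, the sample covariances are nonsingular and

$$
\widehat\sigma\ge\frac{\sigma}{1+\varepsilon},\qquad\widehat\omega\le(1+\varepsilon)\omega,\qquad
|\widehat\beta-\beta|\le5\zeta,\qquad|\widehat{\tilde\beta}-\tilde\beta|\le5\zeta .\tag{A9}
$$

Let $\mathcal A$ be the event on which the sample covariances are nonsingular and (A8) and (A9) hold. Let $\Delta_n$ be twice a uniform bound on $\Pr(\mathcal A^c)$ that tends to zero. This construction involves only regions 0 and $s$.

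For bounded observations, use Zaitsev's coupling with $\tau=B/n$ and $t=\zeta/2$ for (A8), and Hoeffding's inequality for the sample covariances. This gives $\Delta_n\le C\exp(-\sqrt n/C)$.

Set $D_s^*=X_0^*-X_s^*$ and $D_j^*=X_0^*-X_j$ for $j\ne s$. Apply Corollary 2 to the starred data, in the form proved in Appendix A.1 with $\zeta_0=3\zeta$. Use the same grouping of rivals, for which $N$ and $\delta$ are unchanged. Write $r^*=\|D_s^*\|+3\zeta$, and let $\tilde r^*$, $G_s^*$, and $c_s^*$ be the corresponding smallest rival misfit, clear-win event, and critical value. Then

$$
\Pr(|T_s^*-\theta_s|>\sigma c_s^*)\le\alpha\Pr(G_s^*).\tag{A10}
$$

On $\mathcal A$, we have $\|D_s\|\le r^*-\zeta$. If $G_s^*$ also occurs, then $\|D_s\|\le q$, and every rival satisfies

$$
\|D_j\|\ge\|D_j^*\|-\zeta>Kr^*-\zeta\ge K\|D_s\|.
$$

Thus $G_s^*\cap\mathcal A\subseteq G_s$.

On $\mathcal A$ we also have $\varepsilon\widehat\sigma\ge5\zeta$. It follows that

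$$
r^*\le r+\varepsilon\widehat\sigma,\quad
\tilde r^*\ge\tilde r-\varepsilon\widehat\sigma,\quad
\beta\le\widehat\beta+\varepsilon\widehat\sigma,\quad
\tilde\beta\le\widehat{\tilde\beta}+\varepsilon\widehat\sigma,\quad
\omega\ge\frac{\widehat\omega}{1+\varepsilon}.
$$

The function (4) is nonincreasing in $r,\beta,\tilde\beta$ and nondecreasing in $\tilde r,\omega$. Hence $c_s^*\le\widehat c_s$. On $\mathcal A$, the inequality $|T_s^*-\theta_s|\le\sigma c_s^*$ therefore implies

$$
|T_s-\theta_s|\le(1+\varepsilon)\widehat\sigma\,\widehat c_s+\varepsilon\widehat\sigma .
$$

Combining these facts with (A10) gives

$$
\Pr(\theta_s\notin\widehat C_s)\le\alpha\Pr(G_s^*)+\Pr(\mathcal A^c)\le\alpha\Pr(G_s)+\Delta_n .
$$

Under (R), division by $\Pr(S=s)\ge\Pr(G_s)$ proves the conditional statement. ∎
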